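# The Order of Interactions Needed for Widespread Neural Population Activity: A Sharp Threshold in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse and heavy-tailed activity of $N$ binary neurons can be modeled with a base measure function that cancels the entropy of the spike count. This function contains interactions of order up to about $N$. We determine how far that order can be lowered. We consider any homogeneous population whose rate histogram converges in $L^1$ to a density as $N\to\infty$. We approximate its pattern distribution in total variation by models with a constant base measure and arbitrary, possibly heterogeneous, interactions of order at most $K$. The best error falls from nearly one to nearly zero at $K^K=N$, that is, at $K\sim\log N/\log\log N$, within a window of relative width $O(1/\log\log N)$. More generally, if the model must be symmetric in all but $J\ge1$ neurons, the transition occurs when $\min\{K,\sqrt J\}$ is of order $N^{1/K}$. Homogeneous models therefore need at least logarithmic order, and the lowest-order models of a homogeneous population are necessarily heterogeneous. The lower bound rests on an anti-concentration inequality for polynomials on the Boolean cube with a symmetric leading part. The upper bound is an explicit network.

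**Keywords:** widespread distribution, higher-order interactions, exponential family distribution, entropy cancellation, sharp threshold

## 1. Introduction

Pairwise maximum entropy (MaxEnt) models describe small groups of neurons well (Schneidman et al., 2006). They can nevertheless miss the frequency of both silence and strong synchrony (Tkačik et al., 2014; Shimazaki et al., 2015). Such discrepancies are attributed to higher-order interactions (HOIs).

Theory links HOIs to the spread of the population rate. A homogeneous model of fixed order concentrates on finitely many rates as the population grows, so a widespread limit requires interactions of unbounded order (Amari et al., 2003; Macke et al., 2011). Rodríguez-Domínguez and Shimazaki (2023) constructed sparse, widespread and heavy-tailed models from two ingredients: a bounded polynomial term with alternating coefficients, and the base measure function $1/\binom Nn$, where $n$ is the spike count. They also showed that the rate concentrates if this base measure is removed.

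The base measure is itself a sum of interactions, and it has a nonzero term at every even order up to $N$. This raises a quantitative question: what is the lowest order at which the entropy can be cancelled accurately enough to reproduce the activity patterns? The results above give no growth rate. They also assume that the approximating model is homogeneous, which turns out to be a real restriction.

In this study, we answer the question for approximation in total variation. The required order is $(1+o(1))\log N/\log\log N$ for every homogeneous population whose rate histogram converges in $L^1$ to a density. Below this threshold, every model is asymptotically singular to the population, however large or irregular its couplings are. Above it, we construct an accurate model in which a few reference neurons select a local approximation of the entropy. We also determine how many reference neurons are needed. We know of no earlier growth rate, in either direction, for heterogeneous models in this problem.

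Section 2 states the results. Section 3 describes the lower bound, and Section 4 gives the construction. Section 5 interprets the threshold for recurrent networks, and Section 6 discusses its scope. The appendices contain the proofs.

## 2. Widespread population of neurons and its low-order models

Let $\mathbf x\in\{0,1\}^N$ be an activity pattern, with spike count $n=|\mathbf x|=\sum_i x_i$ and population rate $r=n/N$. Every homogeneous distribution can be written as

$$
P_N(\mathbf x)=h(n)\,\pi_N(n),\qquad h(n)=1\Big/\binom Nn, \tag{1}
$$

where $\pi_N$ is the spike-count distribution and $h$ is the entropy-cancelling base measure function.

**Definition 1.** Let $p_N$ be the density on $[0,1)$ that equals $(N+1)\pi_N(n)$ on $[\frac n{N+1},\frac{n+1}{N+1})$. The sequence $(P_N)$ is *widespread with limit $p$* if $p_N\to p$ in $L^1$.

The definition holds whenever $\pi_N(n)\propto e^{Q_N(n/N)}$ and $Q_N$ converges uniformly to a continuous function. It therefore covers the first-order, second-order, polylogarithmic and shifted-geometric models of Rodríguez-Domínguez and Shimazaki (2023), with any fixed parameters.

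A *model of order $K$* is a probability distribution of the form

$$
M(\mathbf x)=e^{F(\mathbf x)},\qquad F(\mathbf x)=\sum_{|A|\le K}\theta_A\prod_{i\in A}x_i, \tag{2}
$$

where the $\theta_A$ are real and $\theta_\emptyset$ provides the normalization. Since $x_i^2=x_i$, any polynomial of degree at most $K$ can be put in this form.

The model has *$J$ reference neurons* if $F$ is invariant under permutations of $x_{J+1},\dots,x_N$. The case $J=N$ imposes no restriction, and the case $J=1$ includes all homogeneous models. Let $\Delta_N(K,J)$ be the infimum of

$$
\mathrm{TV}(P_N,M)=1-\sum_{\mathbf x}\min\{P_N(\mathbf x),M(\mathbf x)\}
$$

over models of order $K$ with $J$ reference neurons.

We compare patterns because the histogram alone says nothing about the order of a heterogeneous model. Strong pairwise couplings can enforce $x_1\ge x_2\ge\dots\ge x_N$, and first-order terms can then approximate any histogram.

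**Theorem 1.** *Let $(P_N)$ be widespread with limit $p$, and let $0<\varepsilon<1$. There is a constant $\Lambda=\Lambda(\varepsilon,p)\ge e$ such that the following holds for all sufficiently large $N$ and all integers $1\le K,J\le N$. Put $\mu=\min\{K,\sqrt J\}$.*

*(a) If $\mu\le N^{1/K}/\Lambda$, then $\Delta_N(K,J)\ge1-\varepsilon$.*

*(b) If $\mu\ge\Lambda N^{1/K}$, then $\Delta_N(K,J)\le\varepsilon$.*

Part (a) is proved in Appendix A and part (b) in Appendix B.

Let $K_N$ be the real solution of $K^K=N$, so that $K_N\sim\log N/\log\log N$. Taking $J=N$ in (a) and $J=K^2$ in (b) gives the threshold for unrestricted models.

**Corollary 1.** *Under the assumptions of Theorem 1, put $C=2\log\Lambda$. For all sufficiently large $N$:*

- *Every model of order at most $K_N-CK_N/\log K_N$ is at total variation distance at least $1-\varepsilon$ from $P_N$.*
- *Some model of order $\lceil K_N+CK_N/\log K_N\rceil$, with $O(K_N^2)$ reference neurons, is at distance at most $\varepsilon$.*

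Indeed, for large $N$ these orders satisfy $K\log(\Lambda K)\le\log N$ and $K\log(K/\Lambda)\ge\log N$, respectively.

If $P_N$ has full support, the MaxEnt model that matches its moments up to order $K$ has the form (2). It is unique, and hence homogeneous. Taking $J=1$ in (a) gives the following separation.

**Corollary 2.** *Let $(P_N)$ be widespread with full support, and let $2K_N\le K=o(\log N)$. Then the total variation distance from $P_N$ to its order-$K$ MaxEnt model tends to one, whereas $\Delta_N(K,N)\to0$.*

## 3. Entropy-dominated models

Let $H(r)=-r\log r-(1-r)\log(1-r)$. If a model has non-negligible overlap with $P_N$, then $-F/N$ agrees with $H(r)$ to within $O(\log N/N)$ on a set of non-negligible probability. For a homogeneous model, this is an approximation problem in one variable. For a general model we cannot average over permutations, because $F$ may be arbitrarily large outside that set. The following inequality replaces symmetrization.

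**Lemma 1.** *Let $D\ge1$, and let $\Psi(\mathbf y)=\binom{|\mathbf y|}{D}+\psi(\mathbf y)$ on $\{0,1\}^m$, where $\psi$ is any real polynomial of degree less than $D$. If $S\subseteq\{0,1\}^m$ has at least $\alpha2^m$ points and $\alpha\ge2D/\sqrt m$, then*

$$
\max_{\mathbf y\in S}|\Psi(\mathbf y)|\ge 8^{-D/\alpha^2}. \tag{3}
$$

See Appendix A.1. The condition on $\alpha$ is optimal up to a constant factor. For $D\le\sqrt m$, such a polynomial can vanish on the $D$ central layers, which hold a fraction of order $D/\sqrt m$ of the cube.

Lemma 1 is a result of polynomial Littlewood–Offord type (Meka et al., 2016). The recent optimal bound for fixed degree, presented by Grebennikov (2026), allows much more general leading parts. However, it contains a factor $2^D$ and is informative only when $m$ is exponential in $D$. Applying the average-sensitivity theorem of OpenAI (2026) to $D$ successive derivatives calls for $m$ of order $D^4$. To locate the threshold we need $m$ of order $D^2$.

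Our proof uses neither of these results. It combines a Hilbert-function count, in the tradition of Smolensky (1993), with the principle that a nonzero integer determinant cannot be small, as used by Bombieri and Pila (1989).

The entropy is not a polynomial, so Lemma 1 does not apply to it directly. We first multiply it by a polynomial that opens a gap in its Taylor series. This is classical Padé approximation. The additional fact we need is a lower bound on the leading coefficient of the numerator.

**Lemma 2.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $0<\gamma\le r_0\le1-\gamma$. Let $L\ge1$ and $D\ge L+2$ be integers with $D-L$ even. Then there are polynomials $a(u)=\sum_{j\le D}a_ju^j$ and $b(u)=\sum_{i\le L}b_iu^i$ such that $\sum_i|b_i|=1$, $|a_D|\ge c^D$, and*

$$
|b(u)H(r_0+u)-a(u)|\le2\,(|u|/\gamma)^{D+L+1}\qquad\text{for }|u|\le\gamma/2. \tag{4}
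$$

See Appendix A.2.

To combine the lemmas, we switch the neurons on and off in about $K^2$ blocks, so that the rate fluctuates on the scale $1/K$. On that scale, the lemmas show that no polynomial of degree $K$ follows $H$ to precision $(CK)^{-K}$, for a suitable constant $C$, on a fixed fraction of the block patterns. Since the required precision is about $1/N$, this yields the condition on $K$ (Appendix A.3). The condition on $J$ reflects the fact that $J$ neurons locate the rate only to within about $J^{-1/2}$ (Appendix A.4).

## 4. The model with nested reference neurons

The logarithm of the base measure extends to the smooth function

$$
\varphi(r)=\log\Gamma(Nr+1)+\log\Gamma(N-Nr+1)-\log N!,\qquad \varphi(n/N)=\log h(n).
$$

We replace $\varphi$ by Taylor polynomials whose centers are the rates of small groups of reference neurons. Reading a center uses up interaction order, and a more accurate center uses more. We therefore expand to high degree about coarse centers and correct the low-degree terms about fine ones.

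**Reference groups.** Fix $\kappa=\varepsilon/5$, and assume that $\mu$ is large. Let $l$ be the largest integer with $8^l\le\kappa\mu^2/1600$. For $0\le i\le l$, define

$$
m_i=8^{l-i},\qquad s_i=x_1+\dots+x_{m_i},\qquad z_i=s_i/m_i .
$$

Only $m_0\le J$ neurons are involved. Define the integer-valued linear forms

$$
v_l=s_l,\qquad v_i=s_i-8s_{i+1}\quad(i<l),
$$

and put $k_i=\lfloor2^{-i}K/8\rfloor$. A pattern is *admissible* if $|v_i|\le k_i$ for every $i$.

The values $v_i,\dots,v_l$ determine $z_i,\dots,z_l$. Lagrange interpolation in each $v_j$ shows that, on admissible patterns, any function of $z_i,\dots,z_l$ equals a polynomial in $x_1,\dots,x_{m_0}$ of degree at most

$$
\sum_{j\ge i}2k_j\le2^{-i-1}K. \tag{5}
$$

This use of nested subsamples to read a count at low degree is due to Alman and Williams (2015).

**Local cancellation of the entropy.** Let $I=\lceil\log_2\log\mu\rceil$. Put $d_{-1}=0$, and for $0\le i\le I$ let $d_i$ be the largest even integer not exceeding $(1-2^{-i-1})K$. For $i=I,I-1,\dots,0$ in turn, let $T_i$ be the Taylor polynomial of degree $d_i-1$, centered at $z_i$, of

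$$
\varphi-\sum_{j=i+1}^{I}T_j .
$$

This is an Abel–Goncharov interpolation (Davis, 1963). Because every $d_i$ is even, the resulting approximation never exceeds $\varphi$. Thus a misleading reference group cannot create a spurious mode.

**The model.** Choose a fixed polynomial $q$ such that $e^q$ is close to $p$ in $L^1$, and set

$$
M(\mathbf x)\propto\exp\Bigg[\sum_{i=0}^{I}T_i(r)+q(r)-\lambda\sum_{i=0}^{l}\prod_{j=-k_i}^{k_i}(v_i-j)^2\Bigg]. \tag{6}
$$

Here the coefficients of each $T_i$ are represented by the polynomials in (5), and $\lambda$ is large. The last term vanishes on admissible patterns and suppresses all others. Appendix B shows that (6) has order $K$ and is within $\varepsilon$ of $P_N$ when $\mu\ge\Lambda N^{1/K}$.

## 5. Neural interpretation

The Gibbs sampler of (2) is a recurrent network. Neuron $i$ fires with a probability given by the logistic function of

$$
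F(\mathbf x)|_{x_i=1}-F(\mathbf x)|_{x_i=0}.
$$

Rodríguez-Domínguez and Shimazaki (2023) interpret this log-odds as a dendritic nonlinearity. All $N$ log-odds have degree at most $K-1$ exactly when $F$ has degree at most $K$.

Corollary 1 therefore identifies the least polynomial degree of dendritic integration with which a Gibbs network can reproduce a widespread homogeneous population in total variation. That degree is $(1+o(1))\log N/\log\log N$. In the network that attains it, a small group of neurons gates the nonlinearity that the others apply to their summed input.

A fixed number $k$ of hidden binary neurons does not lower the threshold. The visible distribution of an order-$K$ network is then a mixture of at most $2^k$ models of order $K$. Its overlap with $P_N$ is at most the sum of their overlaps.

## 6. Discussion

The entropy-cancelling construction can be reduced from order about $N$ to order $(1+o(1))\log N/\log\log N$, and no further. To leading order, the threshold does not depend on the limiting density. In particular, neither sparsity nor heavy tails change it. The order is set by the cost of cancelling the entropy over a continuum of rates.

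Corollary 2 shows that the failure of an order-$K$ MaxEnt fit does not imply that all order-$K$ models fail. Moment matching inherits the symmetry of the population, whereas accurate models near the threshold must break it.

These conclusions are asymptotic, and our constants are too large to give useful orders for present recordings. The construction allows large and precisely tuned couplings. Total variation also disregards events of vanishing probability, so (6) need not reproduce the probability of complete silence to small relative error. The effect of bounding the couplings, and the behavior of $\Delta_N$ inside the transition window, remain open.

## Appendix A. Entropy-dominated models

### A.1. Proof of Lemma 1

Write $e_D(\mathbf y)=\binom{|\mathbf y|}{D}$ for the elementary symmetric polynomial, $y^T=\prod_{k\in T}y_k$, and $\tau=\max_S|\Psi|$.

**Dimension count.** Let $V_j\subseteq\mathbb R^S$ consist of the restrictions to $S$ of polynomials of degree at most $j$, with $V_{-1}=0$. Then

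$$
G=\bigoplus_jG_j,\qquad G_j=V_j/V_{j-1},
$$

is a graded algebra of dimension $|S|$. Since $y_k^2=y_k\in V_1$, it is a graded quotient of $\mathcal A=\mathbb R[y_1,\dots,y_m]/(y_1^2,\dots,y_m^2)$. In particular, $\dim G_j\le\binom mj$.

Put $\ell=y_1+\dots+y_m$. Multiplication by $\ell$ from $\mathcal A_j$ to $\mathcal A_{j+1}$ is given by the inclusion matrix of $j$-sets in $(j+1)$-sets. This matrix has full rank over $\mathbb R$ (Gottlieb, 1966). Hence

$$
\dim G/\ell G\le\dim\mathcal A/\ell\mathcal A=\binom m{\lfloor m/2\rfloor}\le\frac{2^m}{\sqrt m}.
$$

Multiplication by $\ell^k$ maps $G/\ell G$ onto $\ell^kG/\ell^{k+1}G$. Therefore

$$
\dim\ell^kG\ge|S|-k\,2^m/\sqrt m\qquad(k\ge0). \tag{A.1}
$$

**An integer basis.** In $\mathcal A$ we have $\ell^D=D!\,e_D$. Thus $\ell^{tD}G$ is spanned by the classes of the functions $e_D^{\,t}y^T$, taken in $G_{tD+|T|}$. These subspaces decrease to zero as $t$ grows. Choose a basis of the last nonzero one from its spanning set, and extend it in the same way to each preceding one, down to $t=0$.

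This produces $|S|$ functions

$$
f_i=e_D^{\,t_i}y^{T_i},\qquad j_i=t_iD+|T_i|,
$$

whose classes in $G_{j_i}$ form a homogeneous basis of $G$. Exactly $\dim\ell^{tD}G$ of them have $t_i\ge t$.

The $f_i$ with $j_i\le j$ form a basis of $V_j$. Hence the square matrix $(f_i(\mathbf y))_{\mathbf y\in S,\,i}$ is nonsingular. Its entries are integers, so its determinant has absolute value at least one.

**A small basis with the same determinant.** Define

$$
\tilde f_i=\Psi^{t_i}\prod_{k\in T_i}\big(y_k-\tfrac12\big).
$$

Since $\tilde f_i-f_i\in V_{j_i-1}$, replacing every $f_i$ by $\tilde f_i$ is a unitriangular change of basis. The Euclidean norm of $\tilde f_i$ on $S$ is at most

$$
2^{m/2}\tau^{t_i}2^{-|T_i|}=2^{m/2-j_i}(2^D\tau)^{t_i}.
$$

Hadamard's inequality now gives

$$
1\le2^{\sum_i(m/2-j_i)}\,(2^D\tau)^{\sum_it_i}. \tag{A.2}
$$

For the first exponent, the symmetry of the binomial distribution and the Cauchy–Schwarz inequality give

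$$
\sum_i(m/2-j_i)\le\sum_{j\le m/2}\binom mj(m/2-j)\le\frac{2^m\sqrt m}{4}.
$$

For the second, take $t=\lfloor\alpha\sqrt m/(2D)\rfloor$. The hypothesis on $\alpha$ implies $t\ge\alpha\sqrt m/(4D)$. By (A.1), at least $\alpha2^m/2$ indices have $t_i\ge t$, so

$$
\sum_it_i\ge\frac{\alpha^2\,2^m\sqrt m}{8D}.
$$

If $2^D\tau\ge1$, then (3) already holds. Otherwise (A.2) yields $2^D\tau\ge2^{-2D/\alpha^2}$, and (3) follows because $\alpha\le1$. ∎

### A.2. Proof of Lemma 2

Write $H(r_0+u)=\sum_jc_ju^j$ for $|u|<\gamma$. For $j\ge2$,

$$
-c_j=\frac{(-1)^jr_0^{1-j}+(1-r_0)^{1-j}}{j(j-1)}=\int t^{j-2}\rho(t)\,dt. \tag{A.3}
$$

Here $\rho(t)=1+r_0t$ on $[-1/r_0,0]$, $\rho(t)=1-(1-r_0)t$ on $[0,1/(1-r_0)]$, and $\rho=0$ elsewhere. In particular, $|c_j|\le\gamma^{-j}$.

For a polynomial $b$ of degree at most $L$, let $a_j$ be the coefficient of $u^j$ in $b(u)H(r_0+u)$. The conditions

$$
a_{D+1}=\dots=a_{D+L}=0
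$$

are $L$ homogeneous linear equations in $L+1$ unknowns. Choose a solution with $\sum_i|b_i|=1$, and put $a(u)=\sum_{j\le D}a_ju^j$. For $j\ge L+2$ we have $|a_j|\le\gamma^{-j}$. Summing over $j>D+L$ proves (4).

Let $B(t)=\sum_ib_it^{L-i}$. By (A.3),

$$
a_j=-\int t^{j-L-2}B(t)\rho(t)\,dt\qquad(j\ge L+2).
$$

Consequently,

$$
\int t^{D-L-2}B(t)^2\rho(t)\,dt=-\sum_{i=0}^Lb_i\,a_{D+L-i}=-b_La_D.
$$

The integrand is nonnegative because $D-L$ is even. Also, $\rho\ge1/2$ on $[1/4,1/2]$ and $|b_L|\le1$. Therefore

$$
|a_D|\ge\tfrac12\,4^{-D}\int_{1/4}^{1/2}B(t)^2\,dt.
$$

Expand $B$ in the orthonormal Legendre polynomials of $[1/4,1/2]$. By their three-term recurrence, the sum of the absolute coefficients of the $j$th one grows at most exponentially in $j$. Thus

$$
1=\sum_i|b_i|\le C^L\|B\|_{L^2[1/4,1/2]}
$$

for an absolute constant $C$. Since $L\le D$, we obtain $|a_D|\ge c^D$. ∎

### A.3. Proof of Theorem 1(a): too low an order

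Suppose that $\mu\le N^{1/K}/\Lambda$, and that some model $M=e^F$ of order $K$ with $J$ reference neurons has $\mathrm{TV}(P_N,M)<1-\varepsilon$. We derive a contradiction when $\Lambda$, and then $N$, are large enough.

Put $f=-F/N$ and $\eta=5\log N/N$. Call a pattern *matched* if $|f(\mathbf x)-H(r)|\le\eta$.

Consider the patterns with $M>NP_N$, those with $M<P_N/N$, and those with $\pi_N(n)<N^{-2}$. Together they contribute at most $4/N$ to $\sum\min\{P_N,M\}$. Every other pattern is matched, because $|\log\binom Nn-NH(r)|\le\log(N+1)$. Hence, for large $N$,

$$
P_N(\text{matched})\ge3\varepsilon/4. \tag{A.4}
$$

In this subsection we treat the case $K\le N^{1/K}/\Lambda$, that is, $(\Lambda K)^K\le N$. We use only (A.4) and $\deg f\le K$, so we may increase $K$ to the largest integer with $(\Lambda K)^K\le N$. Then $K\to\infty$, $K\le\log N$, and $\log N\le(K+1)\log(\Lambda(K+1))$. In particular, $5\log N\le2^K$ for large $N$, and

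$$
1/\eta\ge(\Lambda K/2)^K. \tag{A.5}
$$

**Parameters.** Extend $\pi_N$ by zero to all integers. By Definition 1 and the continuity of translations in $L^1$, there is $\gamma=\gamma(\varepsilon,p)\in(0,1/4)$ such that, for large $N$ and all integers $0\le k\le\gamma N$,

$$
\pi_N\{n:\ n/N\notin[\gamma,1-2\gamma]\}\le\frac\varepsilon8,\qquad\sum_n|\pi_N(n+k)-\pi_N(n)|\le\frac\varepsilon8. \tag{A.6}
$$

With $c$ from Lemma 2, define

$$
\alpha=\frac\varepsilon4,\qquad C_1=\frac{10e\cdot8^{1/\alpha^2}}{c\,\gamma\,\alpha^2},\qquad\sigma=2\log(2C_1),\qquad L=\Big\lceil\frac{\sigma K}{\log K}\Big\rceil.
$$

Choose $D\in\{K+L+1,K+L+2\}$ with $D-L$ even. Then set

$$
m=\lceil4D^2/\alpha^2\rceil,\qquad\beta=\lfloor\gamma N/m\rfloor,\qquad\delta=\beta/N.
$$

For large $N$, we have $D\le2K$ and $\gamma\alpha^2/(10D^2)\le\delta\le\gamma/m$.

**Restriction to blocks.** Let $\vartheta(n)$ be the fraction of patterns with count $n$ that are matched, extended by zero. By (A.4) and (A.6), for each integer $0\le k\le\gamma N$,

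$$
\sum_{\gamma N\le n\le(1-2\gamma)N}\pi_N(n)\,\vartheta(n+k)\ge\frac\varepsilon2=2\alpha.
$$

Average this over $k=\beta|\mathbf y|$, with $\mathbf y$ uniform on $\{0,1\}^m$. We find a count $n_0\in[\gamma N,(1-2\gamma)N]$ with

$$
\mathbb E\,\vartheta(n_0+\beta|\mathbf y|)\ge2\alpha.
$$

Choose disjoint sets of neurons $A_0,A_1,\dots,A_m$ uniformly at random, with $|A_0|=n_0$ and $|A_j|=\beta$ for $j\ge1$. Let $\mathbf x(\mathbf y)$ be the pattern whose active neurons are those of $A_0$ and of the blocks $A_j$ with $y_j=1$. For each $\mathbf y$, this pattern is uniform among those with count $n_0+\beta|\mathbf y|$. We can therefore fix the sets so that $\mathbf x(\mathbf y)$ is matched for a fraction at least $2\alpha$ of all $\mathbf y$.

The function $g(\mathbf y)=f(\mathbf x(\mathbf y))$ has degree at most $K$. The rate of $\mathbf x(\mathbf y)$ is $r_0+u$, where

$$
r_0=\frac{n_0+\beta m/2}{N}\in[\gamma,1-\gamma],\qquad u=\delta\,(|\mathbf y|-m/2).
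$$

By Chebyshev's inequality, a fraction at most $\alpha/4$ of all $\mathbf y$ have $\big||\mathbf y|-m/2\big|>\sqrt{m/\alpha}$. Removing them leaves a set $S$ of at least $\alpha2^m$ points on which

$$
|g(\mathbf y)-H(r_0+u)|\le\eta,\qquad|u|\le\frac{\gamma}{\sqrt{\alpha m}}\le\frac{\gamma}{2D}.
$$

**Applying the lemmas.** Take $a$ and $b$ from Lemma 2. On $S$ we have $|b(u)|\le1$, and therefore

$$
|a(u)-b(u)g(\mathbf y)|\le\eta+2(2D)^{-(D+L+1)}\le\eta+D^{-D-L}.
$$

As a polynomial in $\mathbf y$, the product $b(u)g(\mathbf y)$ has degree at most $K+L<D$. Hence

$$
a(u)-b(u)g(\mathbf y)=a_D\,\delta^D D!\binom{|\mathbf y|}{D}+(\text{terms of degree less than }D).
$$

Lemma 1 applies because $\alpha\sqrt m\ge2D$. Using $D!\ge(D/e)^D$, we obtain

$$
\eta+D^{-D-L}\ge c^D\delta^DD!\;8^{-D/\alpha^2}\ge(C_1D)^{-D}.
$$

The choice of $L$ gives

$$
D^{-L}\le e^{-\sigma K}=(2C_1)^{-2K}\le\tfrac12C_1^{-D}.
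$$

It also gives $K^{D-K}\le K^{L+2}\le e^{\sigma K}K^3$. Thus

$$
1/\eta\le2(C_1D)^D\le2(2C_1)^{2K}K^D\le(C_2K)^K,
$$

where $C_2$ depends only on $\varepsilon$ and $p$. This contradicts (A.5) if $\Lambda>2C_2$.

### A.4. Proof of Theorem 1(a): too few reference neurons

The remaining case is $\sqrt J\le N^{1/K}/\Lambda<K$. Since $N^{1/K}\ge\Lambda\ge e$, we have $K\le\log N$ and $J\le\log^2N$. We also have $\log N<K\log(\Lambda K)$, so $K\to\infty$.

Fix a state $\mathbf z\in\{0,1\}^J$ of the reference neurons. By symmetry in the other neurons, $f$ is then a polynomial of degree at most $K$ in $r$. Let $E_{\mathbf z}$ be the set of counts of the matched patterns with this reference state. We claim that, for large $N$,

$$
|E_{\mathbf z}|\le6N^{1-1/K}. \tag{A.7}
$$

Let $k\in\{K+1,K+2\}$ be even, and put $d=\lfloor(|E_{\mathbf z}|-1)/k\rfloor$. If $d\ge1$, taking every $d$th element of $E_{\mathbf z}$ gives matched rates $r_0<\dots<r_k$ with $r_j-r_i\ge(j-i)d/N$ for $i<j$.

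The divided difference at these points annihilates $f$. By the mean value theorem for divided differences and (A.3), that of $H$ has absolute value at least $k^{-2}$. Hence

$$
k^{-2}\le\eta\sum_{i=0}^k\frac{(N/d)^k}{i!\,(k-i)!}\le\eta\Big(\frac{2eN}{kd}\Big)^k.
$$

It follows that

$$
kd\le2eN(k^2\eta)^{1/k}=(2e+o(1))\,N^{1-1/K},
$$

where the last step uses $\log N<K\log(\Lambda K)$. This bound is trivial if $d\le0$. Since $|E_{\mathbf z}|\le kd+k$ and $k=o(N^{1-1/K})$, claim (A.7) follows.

By Definition 1, there is $C_3=C_3(\varepsilon,p)$ such that the counts with $\pi_N(n)>C_3/N$ have total probability at most $\varepsilon/4$ for large $N$.

Given $n$, the reference neurons are a sample without replacement. Because $J^2=o(N)$, a state $\mathbf z$ with $s$ active neurons has conditional probability at most

$$
2r^s(1-r)^{J-s}\le2(s/J)^s(1-s/J)^{J-s}.
$$

Stirling's formula gives, with an absolute constant $C_4$,

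$$
\sum_{s=0}^J\binom Js(s/J)^s(1-s/J)^{J-s}\le2+\sum_{s=1}^{J-1}\sqrt{\frac{J}{s(J-s)}}\le C_4\sqrt J.
$$

Summing over $\mathbf z$ and $n\in E_{\mathbf z}$, we conclude that

$$
P_N(\text{matched})\le\frac\varepsilon4+12\,C_3C_4\sqrt J\,N^{-1/K}\le\frac\varepsilon4+\frac{12\,C_3C_4}{\Lambda}.
$$

This contradicts (A.4) if $\Lambda>24C_3C_4/\varepsilon$, and completes the proof of Theorem 1(a). ∎

## Appendix B. The model with nested reference neurons

We prove Theorem 1(b) in the notation of Section 4. The hypothesis implies $K\ge\mu\ge\Lambda$ and $K^K\ge N$, so $K\to\infty$.

### B.1. Typical patterns

Positive continuous densities are dense among densities in $L^1$. By the Weierstrass theorem, there is therefore a polynomial $q$ with $\int_0^1e^q=1$ and $\|e^q-p\|_1\le\kappa$. Define the probability distribution

$$
P'_N(\mathbf x)=h(n)\,e^{q(r)}/Z_N .
$$

For large $N$, we have $\mathrm{TV}(P_N,P'_N)\le\kappa$ and $\deg q\le K$. There is also $\gamma=\gamma(\varepsilon,p)\in(0,1/4)$ such that $P'_N(r\notin[2\gamma,1-2\gamma])\le\kappa$ for large $N$.

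Put $w_i=4^i(\kappa m_0)^{-1/2}$. The choice of $l$ gives

$$
w_0\le\frac{114}{\kappa\mu},\qquad m_iw_i\le\frac{2^{-i}K}{40},\qquad m_iw_i^2=\frac{2^i}{\kappa}. \tag{B.1}
$$

Since $\log\mu\le2^I<2\log\mu$, we may take $\Lambda$ so large that

$$
0\le I\le l,\qquad w_I\le\gamma,\qquad2^{-I-1}K\ge4. \tag{B.2}
$$

Call a pattern *typical* if $r\in[2\gamma,1-2\gamma]$ and $|z_i-r|\le w_i$ for all $0\le i\le l$. Given $n$, the variable $z_i$ has mean $r$ and variance at most $1/(4m_i)$ under $P'_N$. Chebyshev's inequality and (B.1) yield

$$
P'_N(\text{typical})\ge1-\kappa-\sum_{i\ge0}\frac{\kappa}{4\cdot2^i}\ge1-2\kappa. \tag{B.3}
$$

Every typical pattern is admissible. For $i<l$,

$$
|v_i|=m_i|z_i-z_{i+1}|\le5m_iw_i\le2^{-i}K/8.
$$

For $i=l$, we have $|v_l|\le1\le w_l=m_lw_l\le2^{-l}K/8$. Since the $v_i$ are integers, $|v_i|\le k_i$ for all $i$.

### B.2. Order of the interactions

The coefficients of $T_i$ depend only on $z_i,\dots,z_I$. By (5), the term $T_i(r)$ in (6) has degree at most

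$$
d_i-1+2^{-i-1}K\le K.
$$

The last term of (6) has degree at most $4k_0+2\le K/2+2\le K$. The exponent depends on $\mathbf x$ only through $x_1,\dots,x_{m_0}$ and $n$. Hence (6) is a model of order $K$ with $J$ reference neurons.

### B.3. The remainder

For even $k\ge2$ and $0\le t\le1$, the series for the polygamma function gives

$$
\varphi^{(k)}(t)=(k-1)!\,N^k\sum_{j\ge1}\big[(Nt+j)^{-k}+(N-Nt+j)^{-k}\big]>0. \tag{B.4}
$$

In particular, the even-order differences of $\log h$ are positive. These are its even-order interactions, as mentioned in Section 1. Comparing the sums with integrals gives

$$
\varphi^{(k)}(t)\le N\,k!\,\gamma^{-k}\qquad\text{for }t\in[\gamma,1-\gamma]. \tag{B.5}
$$

Fix an admissible pattern, and hence the centers $z_i$. Put

$$
R=\varphi-\sum_{i=0}^IT_i,\qquad d=d_I,\qquad\nu_i=d_i-d_{i-1}.
$$

Each $\nu_i$ is even and within $2$ of $2^{-i-1}K$. By (B.2), $0<\nu_i\le2^{-i}K$.

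The derivatives of $\varphi-\sum_{j\ge i}T_j$ of order less than $d_i$ vanish at $z_i$. The polynomials $T_j$ with $j<i$ have degree less than $d_{i-1}$. Therefore

$$
R^{(k)}(z_i)=0\quad(d_{i-1}\le k<d_i),\qquad R^{(d)}=\varphi^{(d)}.
$$

Start from $\xi_0=r$. For $i=0,\dots,I$, Taylor's theorem gives a point $\xi_{i+1}$ between $\xi_i$ and $z_i$ such that

$$
R^{(d_{i-1})}(\xi_i)=R^{(d_i)}(\xi_{i+1})\,\frac{(\xi_i-z_i)^{\nu_i}}{\nu_i!}.
$$

Combining these identities with (B.4), we obtain

$$
R(r)=\varphi^{(d)}(\xi_{I+1})\prod_{i=0}^I\frac{(\xi_i-z_i)^{\nu_i}}{\nu_i!}\ge0. \tag{B.6}
$$

Now let the pattern be typical. By induction, $|\xi_{i+1}-r|\le w_i$. Thus $|\xi_i-z_i|\le2w_i$, and $\xi_{I+1}\in[\gamma,1-\gamma]$ by (B.2).

The multinomial theorem with weights $2^{-i-1}$ gives

$$
\frac{d!}{\prod_i\nu_i!}\le2^{\sum_i(i+1)\nu_i}.
$$

Moreover, $\sum_i(i+1)\nu_i\le4K$. Substituting these bounds, (B.5) and $w_i=4^iw_0$ into (B.6), we find

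$$
R(r)\le N\Big(\frac{2w_0}{\gamma}\Big)^d8^{4K}\le N\Big(\frac{228}{\kappa\gamma\mu}\Big)^d8^{4K}.
$$

Finally, $K-d\le K/(2\log\mu)+2$, so $\mu^{K-d}\le e^{K/2}K^2\le e^{3K}$. With $C_5=228\cdot8^4e^3/(\kappa\gamma)$ and $\Lambda\ge C_5/\kappa$, we conclude that

$$
R(r)\le N(C_5/\mu)^K\le(C_5/\Lambda)^K\le\kappa\qquad\text{on typical patterns}. \tag{B.7}
$$

### B.4. Normalization

Let $W(\mathbf x)$ be the exponential in (6) divided by $Z_N$. On admissible patterns, (B.6) gives

$$
W=P'_N\,e^{-R(r)}\le P'_N.
$$

On every other pattern, the sum multiplied by $\lambda$ in (6) is at least one. Choose $\lambda$ so large that these patterns have total weight at most $\kappa$. Then $\sum_{\mathbf x}W(\mathbf x)\le1+\kappa$.

By (B.7), on typical patterns,

$$
M\ge\frac{e^{-\kappa}}{1+\kappa}\,P'_N\ge(1-2\kappa)P'_N.
$$

Together with (B.3), this gives $\mathrm{TV}(P'_N,M)\le1-(1-2\kappa)^2\le4\kappa$. Hence $\mathrm{TV}(P_N,M)\le5\kappa=\varepsilon$, which proves Theorem 1(b). ∎
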